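# Rounding fractional points of the continuous mixing set with flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Conforti, Wolsey and Zambelli proved that the convex hull of the continuous mixing set with flows is described by the original constraints and a family of cycle inequalities. We give a short and self-contained proof of their theorem, for arbitrary real right-hand sides.

From a point satisfying the inequalities, shortest path distances yield a convex function of one variable. Its slopes tell us how to write the point as an average of feasible points. The same rounding gives their description of the double mixing set in a few lines.

## 1 Introduction

Given real numbers $b_i$, $i\in N=\{1,\dots,n\}$, the *continuous mixing set with flows* is

$$X^{CMF}=\{(s,r,z,x)\in\mathbb R\times\mathbb R^n_+\times\mathbb R^n_+\times\mathbb Z^n \mid s+r_i+z_i\ge b_i,\ z_i\le x_i,\ i\in N\}.$$

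It generalizes the mixing set of Günlük and Pochet [6] and the continuous mixing set, whose convex hull was determined by Van Vyve [11]. Conforti, Di Summa and Wolsey [4] found a compact extended formulation for the variant with $s\ge 0$. The description of $\operatorname{conv}(X^{CMF})$ in the original variables is due to Conforti, Wolsey and Zambelli [5, Theorem 23]. We restate it below as Theorem 1.

The proof in [5] starts from an extended formulation for mixed integer covers of bipartite graphs, related to that of [3], whose size depends on a common denominator of the data. The authors prove a cyclic monotonicity property of the multipliers that generate facets. They then use it to split the multipliers into cases and to decompose them along an Eulerian digraph. We know of no other proof for the set with flows. For the set without flows, Yu and Küçükyavuz [12] recover Van Vyve's result from a general theory of mixed integer extensions of $L^\natural$-convex functions.

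Our proof works on points rather than on multipliers. We take a point $(\bar s,\bar r,\bar z,\bar x)$ that satisfies the inequalities and write it as the average, over $\xi\in[0,1)$, of finitely many feasible points. The integer variables are rounded to $\lceil\bar x_i-\xi\rceil$. The variable $s$ is rounded to the slope at $\xi$ of an explicit convex function. After that, $z_i$ and $r_i$ can be chosen for each $i$ separately. We need no extended formulation, total unimodularity or facet argument. The only combinatorial tool is the existence of shortest paths in a digraph without negative cycles.

Several ingredients are borrowed. Viewing the cycle inequalities as a negative cycle condition is the basis of the separation algorithms in [11] and [5]. Rounding with a common threshold underlies the Lovász extension [8], its analogue for $L$-convex functions [9], and the dependent rounding of Bertsimas, Teo and Vohra [2]. It is also a continuous version of the auxiliary variables in [3, 5]. Links between mixing sets and discrete convexity appear in [7, 12, 13], and the bounds on the flow variables are already treated as a separate step in [4]. Turning cycle conditions into an upper envelope of affine functions goes back to Rockafellar [10] and Afriat [1]. Our contribution is the periodic envelope of Lemma 4 and the rounding built on it.

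In Section 2 we state the theorem and show that the inequalities are valid. In Section 3 we show that they suffice, which completes the proof. Section 4 treats related mixing sets, including the double mixing set, the other set described in [5].

## 2 The cycle inequalities

Let $f_i=b_i-\lfloor b_i\rfloor$, and number the indices so that $f_1\ge\dots\ge f_n$. We write $a^+=\max\{a,0\}$.

Given $X,T\subseteq N$ with $X\cup T=N$, let $M^{(X,T)}$ be the set of points $(s,r,z,x)\in\mathbb R\times\mathbb R^n\times\mathbb R^n\times\mathbb Z^n$ satisfying

$$\begin{aligned} s+r_i+z_i\ge b_i,\quad r_i&\ge 0 && i\in N,\\ z_i&\le x_i && i\in X,\\ z_i&\ge 0 && i\in T.\end{aligned}\tag{1}$$

The sets $X$ and $T$ may overlap, and $X^{CMF}=M^{(N,N)}$.

Let $D$ be the complete digraph on $N$, without loops. For an arc $(i,j)$, let $\varepsilon_{ij}=1$ if $i>j$ and $\varepsilon_{ij}=0$ otherwise, and let

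$$\delta_{ij}=f_i-f_j+\varepsilon_{ij}.$$

Thus $0\le\delta_{ij}\le 1$ and $b_i-\delta_{ij}\in b_j+\mathbb Z$. A *cycle inequality* for $(X,T)$ is an inequality

$$\sum_{(i,j)\in C}(\varepsilon_{ij}s+r_i+w_{ij})\ \ge\ \sum_{(i,j)\in C}(\varepsilon_{ij}f_j+\delta_{ij}\lfloor b_i\rfloor),\tag{2}$$

where $C$ is a directed cycle of $D$ and each $w_{ij}$ is either $\delta_{ij}x_i$, which is allowed if $i\in X$, or $z_i$, which is allowed if $i\in T$. When $(X,T)$ is a partition of $N$, this is inequality (14) of [5].

**Theorem 1 (Conforti, Wolsey and Zambelli [5])** *Let $b\in\mathbb R^n$ with $f_1\ge\dots\ge f_n$, and let $X\cup T=N$. Then $\operatorname{conv}(M^{(X,T)})$ is defined by (1) and the cycle inequalities (2) for $(X,T)$. In particular,*

$$\operatorname{conv}(X^{CMF})=\bigcap\operatorname{conv}(M^{(X,T)}),$$

*where the intersection is over all partitions $(X,T)$ of $N$.*

The second statement follows from the first. Indeed, each node of a cycle is the tail of exactly one of its arcs, so the system for $(N,N)$ is the union of the systems for the partitions.

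The displayed definition of the relaxations in [5] lists $z\in\mathbb R^n_+$, whereas the description and the proof there impose $z_i\ge0$ only for $i\in T$. Theorem 1 covers both readings. The first one gives the set $M^{(X,N)}$, which lies between $X^{CMF}$ and $M^{(X,T)}$.

For every real $a$ we have

$$\int_0^1\lceil a-\xi\rceil\,d\xi=a.\tag{3}$$

Hence the function $g_s(t)=\int_0^t\lceil u-s\rceil\,du$ satisfies

$$g_s(t)-g_s(t-1)=t-s\qquad t\in\mathbb R.\tag{4}$$

**Lemma 2** *Inequality (2) is equivalent to*

$$\sum_{(i,j)\in C}(r_i+w_{ij})\ \ge\sum_{(i,j)\in C}\big(g_s(b_i)-g_s(b_i-\delta_{ij})\big).\tag{5}$$

*Proof:* Let $(i,j)\in C$ and $m=\lfloor b_i\rfloor$, so that $b_i=f_i+m$ and $b_i-\delta_{ij}=f_j+m-\varepsilon_{ij}$. By (4),

$$\begin{aligned}g_s(f_i+m)-g_s(f_j+m)&=g_s(f_i)-g_s(f_j)+(f_i-f_j)m,\\ g_s(f_j+m)-g_s(f_j+m-\varepsilon_{ij})&=\varepsilon_{ij}(f_j+m-s),\end{aligned}$$

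where the first equation follows by induction on $|m|$. Adding the two gives

$$g_s(b_i)-g_s(b_i-\delta_{ij})=g_s(f_i)-g_s(f_j)+\delta_{ij}\lfloor b_i\rfloor+\varepsilon_{ij}(f_j-s).$$

The terms $g_s(f_i)-g_s(f_j)$ cancel around $C$. $\square$

**Lemma 3** *The cycle inequalities for $(X,T)$ are valid for $M^{(X,T)}$.*

*Proof:* Let $(s,r,z,x)\in M^{(X,T)}$, let $(i,j)$ be an arc, and let $m\in\mathbb Z$. On $[b_i-1,b_i]$ the function $u\mapsto\lceil u-s\rceil-m$ takes only two consecutive integer values, so it does not change sign. Therefore, by (4),

$$g_s(b_i)-g_s(b_i-\delta_{ij})-\delta_{ij}m\ \le\int_{b_i-1}^{b_i}(\lceil u-s\rceil-m)^+du=(b_i-s-m)^+.$$

If $i\in X$ and $m=x_i$, the right-hand side is at most $r_i$. If $i\in T$ and $m=0$, it is at most $r_i+z_i$. Thus (5) holds term by term. $\square$

## 3 Rounding a fractional point

Throughout this section $(\bar s,\bar r,\bar z,\bar x)$ is a real point satisfying (1) and all cycle inequalities for $(X,T)$. For $\xi\in[0,1)$ we define

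$$x_i(\xi)=\lceil\bar x_i-\xi\rceil\qquad i\in N.$$

By (3), the average of $x_i(\xi)$ is $\bar x_i$. Step functions on $[0,1)$ are understood to have finitely many steps.

### 3.1 The common variable

**Lemma 4** *There is a step function $s(\xi)$ on $[0,1)$, with average $\bar s$, such that*

$$\int_0^1(b_i-s(\xi)-x_i(\xi))^+d\xi\le\bar r_i\qquad i\in X,\tag{6}$$

$$\int_0^1(b_i-s(\xi))^+d\xi\le\bar r_i+\bar z_i\qquad i\in T.\tag{7}$$

*Proof:* Let $g=g_{\bar s}$. Give the arc $(i,j)$ the length

$$\ell_{ij}=\bar r_i+\bar w_{ij}-g(b_i)+g(b_i-\delta_{ij}),$$

where $\bar w_{ij}$ is the smallest allowed value among $\delta_{ij}\bar x_i$ and $\bar z_i$. By Lemma 2, no directed cycle has negative length. Let $p_i$ be the minimum length of a walk starting at $i$, the empty walk included. Then $p_i\le\ell_{ij}+p_j$, that is,

$$g(b_i)+p_i-g(b_i-\delta_{ij})-p_j\le\bar r_i+\bar w_{ij}\qquad i\ne j.\tag{8}$$

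For $\xi\in\mathbb R$, define

$$H(\xi)=\max\{t\xi-g(t)-p_j\mid j\in N,\ t\in b_j+\mathbb Z\}.\tag{9}$$

Since $g(t)/|t|\to\infty$ as $|t|\to\infty$, on any bounded interval $H$ is the maximum of finitely many of these affine functions. So $H$ is convex and piecewise linear, and its right derivative $\sigma$ is nondecreasing and piecewise constant. Replacing $t$ by $t+1$ in (9) and using (4), we get $H(\xi+1)=H(\xi)+\xi+\bar s$. Hence, for all real $\xi$ and $a$,

$$\sigma(\xi+1)=\sigma(\xi)+1,\qquad\int_a^{a+1}\sigma(\xi)\,d\xi=\bar s+a.\tag{10}$$

**Claim:** *Let $(a,\rho)=(\bar x_i,\bar r_i)$ with $i\in X$, or $(a,\rho)=(0,\bar r_i+\bar z_i)$ with $i\in T$. Then*

$$I:=\int_a^{a+1}(b_i-\sigma(\xi))^+d\xi\le\rho.$$

In both cases $\rho\ge0$ and $\rho\ge b_i-\bar s-a$ by (1), and $\bar r_i+\bar w_{ij}\le\rho+\delta_{ij}a$ for all $j\ne i$. Let $t=\sigma(a)$. On $[a,a+1]$ we have $t\le\sigma\le t+1$. If $t\ge b_i$, then $I=0\le\rho$. If $t\le b_i-1$, then $I=b_i-\bar s-a\le\rho$ by (10).

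Suppose now that $b_i-1<t<b_i$. Since $t$ is the slope of an affine function attaining the maximum in (9) at $a$, there is an index $j$ with

$$t\in b_j+\mathbb Z,\qquad H(a)=ta-g(t)-p_j.$$

Necessarily $j\ne i$ and $t=b_i-\delta_{ij}$. Let $c$ be the first point of $[a,a+1]$ at which $\sigma\ge b_i$. By (9), $H(c)\ge b_ic-g(b_i)-p_i$. Therefore

$$\begin{aligned}I&=b_i(c-a)-H(c)+H(a)\\&\le g(b_i)+p_i-g(t)-p_j-\delta_{ij}a\\&\le\bar r_i+\bar w_{ij}-\delta_{ij}a\ \le\ \rho,\end{aligned}$$

where the second inequality is (8). This proves the claim.

Let $s(\xi)=\sigma(\xi)$ for $\xi\in[0,1)$. Its average is $\bar s$ by (10), and (7) is the claim with $a=0$. Also by (10), $s(\xi)+x_i(\xi)=\sigma(\xi+x_i(\xi))$. The map $\xi\mapsto\xi+x_i(\xi)$ is a piecewise translation of $[0,1)$ onto $[\bar x_i,\bar x_i+1)$, so (6) is the claim with $a=\bar x_i$. $\square$

### 3.2 The flow variables

*Proof of Theorem 1.* By Lemma 3, we only need to show that $(\bar s,\bar r,\bar z,\bar x)\in\operatorname{conv}(M^{(X,T)})$. Let $s(\xi)$ be given by Lemma 4. Fix $i\in N$ and let $y(\xi)=b_i-s(\xi)$.

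Let $J(\xi)$ be the interval of numbers that are at most $x_i(\xi)$ if $i\in X$, and at least $0$ if $i\in T$. It is nonempty, because $i\in X\cap T$ implies $\bar x_i\ge0$ and so $x_i(\xi)\ge0$. For a parameter $\theta\in\mathbb R$, let $z_i(\xi)$ be the point of $J(\xi)$ nearest to $y(\xi)+\theta$.

The average of $z_i(\xi)$ is continuous in $\theta$. As $\theta\to+\infty$, it eventually equals $\bar x_i$ if $i\in X$, and it tends to $+\infty$ otherwise. As $\theta\to-\infty$, it eventually equals $0$ if $i\in T$, and it tends to $-\infty$ otherwise. By (1), we can thus choose $\theta$ so that this average is $\bar z_i$.

We check that the average of $(y-z_i)^+$ is at most $\bar r_i$, omitting the argument $\xi$.

- Let $\theta\ge0$. If $i\in X$, then $z_i\ge\min\{y,x_i\}$, so $(y-z_i)^+\le(y-x_i)^+$ and (6) applies. If $i\notin X$, then $z_i\ge y$, so $(y-z_i)^+=0$.
- Let $\theta<0$. If $i\in T$, then $0\le z_i\le y^+$, so $(y-z_i)^+=y^+-z_i$ and (7) applies. If $i\notin T$, then $z_i\le y$, so the average is $b_i-\bar s-\bar z_i\le\bar r_i$.

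Let $r_i(\xi)$ be $(y(\xi)-z_i(\xi))^+$ plus the nonnegative constant that makes its average $\bar r_i$.

Doing this for every $i$, we obtain a step function $(s(\xi),r(\xi),z(\xi),x(\xi))$ with values in $M^{(X,T)}$ and with average $(\bar s,\bar r,\bar z,\bar x)$. This is the required convex combination. $\square$

**Example.** Let $n=2$, $b=(3/2,1)$ and $X=T=N$. The cycle inequalities are $s+r_1+r_2+w_{12}+w_{21}\ge3/2$, with $w_{12}\in\{x_1/2,z_1\}$ and $w_{21}\in\{x_2/2,z_2\}$. Consider the point

$$\bar s=3/4,\qquad\bar r=(0,0),\qquad\bar z=(3/4,1/4),\qquad\bar x=(1,1/2).$$

Both arcs have length $0$, so $p=0$, and $H(\xi)=\max\{\xi/2,\ \xi-1/4\}$ on $[0,1]$. We can take $\theta=0$ for both indices. This gives $r(\xi)=0$ and

$$\begin{aligned}s&=1/2,& z&=(1,1/2),& x&=(1,1)&&\text{for }0\le\xi<1/2,\\ s&=1,& z&=(1/2,0),& x&=(1,0)&&\text{for }1/2\le\xi<1.\end{aligned}$$

The given point is the midpoint of these two points of $X^{CMF}$. ■

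## 4 On other mixing sets

### 4.1 Two faces

As observed in [5], two further descriptions follow by passing to a face. The continuous mixing set is the part of $M^{(N,\emptyset)}$ on which the valid inequalities $z_i\le x_i$ are all tight. Setting $z=x$ in Theorem 1 therefore gives Van Vyve's theorem [11].

For $X^{CMF}\cap\{s\ge0\}$, add an index $n+1$ with $b_{n+1}=0$. The convex hull is then the face of the larger polyhedron on which the nonnegative variables $r_{n+1},z_{n+1},x_{n+1}$ vanish.

### 4.2 Double mixing set

Given $b,d\in\mathbb R^n$, let

$$\begin{aligned}X^{\ge}&=\{(x_0,x)\in\mathbb R\times\mathbb Z^n\mid x_0+x_i\ge b_i,\ i\in N\},\\ X^{\le}&=\{(x_0,x)\in\mathbb R\times\mathbb Z^n\mid x_0+x_i\le d_i,\ i\in N\}.\end{aligned}$$

The *double mixing set* is $X^{GMIX}=X^{\ge}\cap X^{\le}$.

**Theorem 5 ([5, Theorem 22])** *$\operatorname{conv}(X^{GMIX})$ consists of the points of $\operatorname{conv}(X^{\ge})\cap\operatorname{conv}(X^{\le})$ that satisfy $x_i-x_j\ge\lceil b_i-d_j\rceil$ for all $i,j\in N$.*

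*Proof:* The conditions are necessary, since on $X^{GMIX}$ the integer $x_i-x_j$ is at least $b_i-d_j$. Conversely, let $(\bar x_0,\bar x)$ satisfy them. With $x_i(\xi)=\lceil\bar x_i-\xi\rceil$, define

$$L(\xi)=\max_i\,(b_i-x_i(\xi)),\qquad U(\xi)=\min_j\,(d_j-x_j(\xi)).$$

The inequalities $x_i-x_j\ge\lceil b_i-d_j\rceil$ have integer right-hand sides, so they are preserved by the rounding. Hence $L\le U$.

The point $(\bar x_0,0,\bar x,\bar x)$ lies in $\operatorname{conv}(M^{(N,\emptyset)})$. By Lemmas 3 and 4, there is a function with average $\bar x_0$ that is at least $L$ almost everywhere. Thus $\int_0^1L\le\bar x_0$, a conclusion that does not depend on how the indices are numbered.

Apply this conclusion to $(-\bar x_0,-\bar x)$ and $-d$, and substitute $1-\xi$ for $\xi$. Since $\lceil-\bar x_j-1+\xi\rceil=-x_j(\xi)$ for all but finitely many $\xi\in[0,1)$, we obtain $\int_0^1U\ge\bar x_0$.

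So there is $\lambda\in[0,1]$ such that $x_0(\xi)=\lambda L(\xi)+(1-\lambda)U(\xi)$ has average $\bar x_0$. The step function $(x_0(\xi),x(\xi))$ takes its values in $X^{GMIX}$ and has average $(\bar x_0,\bar x)$. $\square$

## 5 Final remarks

The convex combination in Section 3 uses at most $2n+1$ points. Indeed, the values of $s(\xi)$ are nondecreasing, lie in an interval of length one, and are congruent to some $b_j$ modulo $1$. So $s(\xi)$ has at most $n$ jumps. Each $x_i(\xi)$ has at most one, and $r(\xi)$ and $z(\xi)$ change only at these jumps.

Our argument uses the fact that the blocks $(r_i,z_i,x_i)$ interact only through the single variable $s$. It does not address the general mixed integer covers of [5], nor the conjecture on trees stated there. Zambelli [13] has shown that linear optimization over these sets, with rational data, is possible in strongly polynomial time. He lists their description in the original variables as an open problem.
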